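# Optimal Breadth–Depth Tradeoff for Learning the Distribution of Arm Means

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a pure exploration problem in infinite-armed bandits, in which the learner must estimate the whole distribution of the arm means to Wasserstein error $\varepsilon$. The learner has to divide its pulls between seeing many arms and measuring single arms precisely. Earlier estimators for this problem pull every arm equally often, and need about $\varepsilon^{-4}$ pulls in total. We determine the minimax number of pulls over all adaptive strategies, up to absolute constants. It is $\Theta(\varepsilon^{-3})$ for an arbitrary distribution. If the means take at most $k\le 1/\varepsilon$ values, with no assumption on their separation or weights, it is
$$\Theta\Big(\frac{k}{\varepsilon^2}\min\Big\{k,\ \log\frac{2}{k\varepsilon}\Big\}\Big).$$
Our algorithm repeatedly thins a weighted sample of arms while measuring the survivors more precisely. The matching lower bound already holds for Bernoulli arms.

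## 1 Introduction

In an infinite-armed bandit, the learner draws arms from a reservoir and observes each arm only through noisy rewards (Berry et al. 1997). At every step it may try a new arm or return to an old one. Work on *pure exploration* in this model has mostly sought one good arm (Carpentier and Valko 2015), or one number that describes the reservoir, such as a quantile (Wang et al. 2022).

Our subject is the task of learning the entire distribution $P$ of the arm means. For Bernoulli arms this is known as *learning a population of parameters* (Tian, Kong, and Valiant 2017; Vinayak et al. 2019). It goes back to the estimation of true-score distributions in psychometrics (Lord 1969). When $P$ has $k$ atoms, it is the $k$-coin problem that underlies the learning of discrete mixtures (Rabani, Schulman, and Swamy 2014). These works assume $N$ arms with $t$ pulls each. An experimenter who pays per observation wants to know the smallest *total* number of pulls. To our knowledge this quantity has remained open, both for arbitrary and for $k$-atomic distributions.

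The problem presents two difficulties. First, breadth and depth compete. The masses of $P$ must be estimated from about $\varepsilon^{-2}$ arms, and resolving $P$ at scale $\varepsilon$ calls for about $\varepsilon^{-2}$ pulls per arm. Doing both on the same arms costs $\varepsilon^{-4}$. Second, the atoms may form nested clusters at many unknown scales, with light atoms hidden beside heavy ones. A sharp answer must account for how these scales share the pulls.

We settle the problem for all $k$ and all small $\varepsilon$. The table omits absolute constants.

| Number of atoms | Optimal number of pulls | Lower bound for equal allocation |
|---|---|---|
| $2\le k\le\log(1/\varepsilon)$ | $k^2\varepsilon^{-2}$ | $k^{-1}\varepsilon^{-4+4/(2k-1)}$ |
| $\log(1/\varepsilon)\le k\le1/\varepsilon$ | $k\varepsilon^{-2}\log\frac{2}{k\varepsilon}$ | $\varepsilon^{-4}/\log(1/\varepsilon)$ |
| $k\ge1/\varepsilon$, or unrestricted | $\varepsilon^{-3}$ | $\varepsilon^{-4}/\log(1/\varepsilon)$ |

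If every arm revealed which atom it belongs to, then $O(k/\varepsilon^2)$ pulls would suffice. Our lower bound shows that this rate is in general out of reach without such labels. We also show that allocations fixed in advance, even unequal ones, are suboptimal already for $k=3$.

## 2 Related Work

With $t$ pulls for each of $N$ Bernoulli arms, Tian, Kong, and Valiant (2017) obtain the optimal error $O(1/t)$ when $N$ is exponentially large in $t$. Vinayak et al. (2019) show that maximum likelihood attains this error, and attains $O(1/\sqrt{t\log N})$ for a range of larger $t$. The choice of $N$ and $t$ under a fixed budget has been studied for single-cell sequencing by Zhang, Ntranos, and Tse (2020). Kim, Kubal, and Schiebinger (2024) study this choice for the plug-in estimator in Wasserstein distance.

For $k$ atoms, moment methods use $2k-1$ pulls per arm (Rabani, Schulman, and Swamy 2014; Li et al. 2015; Fan and Li 2023). Without separation, the exponent of $1/\varepsilon$ in their sample size grows linearly with $k$. The same holds for mixtures with one observation per draw (Heinrich and Kahn 2018; Wu and Yang 2020). Wei and Nguyen (2022) show that long sequences speed up the estimation of a fixed finite mixture, with constants that depend on the mixture.

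The closest adaptive results concern scalar targets. Lee and Valiant (2021) estimate the fraction of positive coins under a gap assumption. Wang et al. (2022) study the mean, median, maximum and trimmed mean of a reservoir under Gaussian noise, and show that adaptivity can improve the exponent.

Our algorithm borrows two ideas. Using many coarse samples and few fine ones is the principle of multilevel Monte Carlo (Giles 2008), which has been applied to distribution functions under regularity assumptions (Giles, Nagapetyan, and Ritter 2015). Resampling within bins while preserving their weights is the weighted ensemble method (Huber and Kim 1996), whose martingale structure is analyzed by Aristoff (2018). Our additions are the allocation rule among bins, its analysis across scales, and the lower bound.

## 3 Problem Formulation

An arm is a reward distribution on $[0,1]$, and a reservoir is a distribution over arms. We write $\theta$ for the mean of an arm, and $P$ for the law of $\theta$ under the reservoir. At each step the learner pulls either a new independent arm or an arm drawn earlier. Given the arms, all rewards are independent. A finite pool of arms is a special case, since the learner can draw from it uniformly with replacement.

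The learner outputs a distribution $\hat P$ on $[0,1]$. Writing $F_P$ for the distribution function of $P$, its loss is
$$W_1(\hat P,P)=\int_0^1|F_{\hat P}(x)-F_P(x)|\,dx .$$
This also equals the minimum of $\mathbb E|\theta-\theta'|$ over couplings of $\hat P$ and $P$.

Let $\mathcal P_k$ be the set of distributions on $[0,1]$ supported on at most $k$ points, and let $\mathcal P_\infty$ be the set of all distributions on $[0,1]$. The sample complexity $n^*(k,\varepsilon)$ is the least $n$ for which some learner makes at most $n$ pulls and, whenever $P\in\mathcal P_k$, achieves $W_1(\hat P,P)\le\varepsilon$ with probability at least $2/3$. Define
$$H(k,\varepsilon)=\frac{\kappa}{\varepsilon^2}\min\Big\{\kappa,\log\frac2{\kappa\varepsilon}\Big\},\qquad \kappa=\min\{k,1/\varepsilon\}.$$
Throughout, $\log$ has base 2, and $\lesssim$, $\gtrsim$, $\asymp$ hide only absolute constants.

## 4 Algorithms and Results

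This section describes the algorithm, bounds its error, and states the matching upper and lower bounds.

### 4.1 The Algorithm

The learner keeps a list of *particles*. A particle $p$ is an arm, with unknown mean $\theta_p$, together with a weight $w_p$. The weights sum to one. Several particles may refer to the same arm, in which case they are pulled separately. Round $j$ has two steps.

- **Measure.** Every particle is pulled $4^j$ times and placed in a bin of width $2^{-j}$ according to its average reward.
- **Thin.** Every bin is resampled. It keeps its total weight, and its new number of particles is set by a budget $b_j$.

**Algorithm 1: Thin$(b_0,\dots,b_J)$**

1. Draw $\lceil b_0\rceil$ arms and give them equal weights.
2. For $j=1,\dots,J$:
   - Pull each particle $p$ afresh $4^j$ times. Let $y_p$ be its average reward and $c_p=\lfloor2^jy_p\rfloor$ its bin.
   - For each occupied bin $c$, set
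   $$M(c)=\sum_{p:\,c_p=c}w_p,\qquad \tilde M(c)=\sum_p\frac{w_p}{(1+|c-c_p|)^2},\qquad n(c)=\big\lceil b_j4^{-j}\tilde M(c)\big\rceil .$$
   - Replace the particles of each occupied bin $c$ by $n(c)$ independent draws from them, with probabilities $w_p/M(c)$. Give each draw the weight $M(c)/n(c)$.
3. Pull each particle afresh $4^J$ times, obtaining averages $y_p$. Return $\sum_pw_p\delta_{y_p}$.

**Remark:** Particles are allotted according to the smoothed mass $\tilde M$ rather than $M$. A light bin beside a heavy one therefore keeps extra particles, at a constant factor in cost. This keeps the ratio of neighboring masses out of the variance bound in Lemma 1.

When $k$ is small, most scales contain no structure and deserve a small budget. We locate the relevant scales from a coarser estimate $Q$. For finitely supported $Q$, define
$$D(Q)=\{0\}\cup\Big\{\Big\lfloor\log\tfrac1{|z-z'|}\Big\rfloor: z\ne z'\text{ atoms of }Q\Big\},\qquad d_j(Q)=\min_{d\in D(Q)}|j-d| .$$

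**Algorithm 2: Successive Thinning (ST)**

Input: $k\in\mathbb N\cup\{\infty\}$ and an integer $J\ge1$. Set $\kappa=\min\{k,2^J\}$ and $L=\log(2^{J+1}/\kappa)$.

1. If $k\ge L$, return Thin$(b_0,\dots,b_J)$ with
$$b_j=\kappa4^J\min\{1,(2^j/\kappa)^{1/2}\}.\tag{1}$$
2. Otherwise set $Q_0=\delta_0$. For $s=1,\dots,J$, run Thin$(b_0,\dots,b_s)$ on new arms with
$$b_j=k4^s\big(2^{-d_j(Q_{s-1})}+k\,2^{-(s-j)/2}\big),\tag{2}$$
and let $Q_s$ be an element of $\mathcal P_k$ closest to the output in $W_1$. Return $Q_J$.

Computing $Q_s$ is a weighted $k$-median problem on a line, so dynamic programming solves it in polynomial time.

### 4.2 Construction of the Error Bound

Resampling changes the distribution function at $x$ only if some bin holds arms from both sides of $x$. This suggests the quantities
$$a_j^P(x)=\min\big\{P([x-2^{-j},x]),\ P((x,x+2^{-j}])\big\},\qquad A_j(P)=2^j\int_0^1\sqrt{a_j^P(x)}\,dx .$$
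Let $\mu_j=\sum_pw_p\delta_{\theta_p}$ be the weighted distribution of the *true* means after round $j$ of Algorithm 1, where round 0 is the initial draw. Write $F_j=F_{\mu_j}$ and $F_{-1}=F_P$.

**Lemma 1.** For $0\le j\le J$ we have $\mathbb E\mu_j=P$, and for every $x\in[0,1]$,
$$\mathbb E\big(F_j(x)-F_{j-1}(x)\big)^2\lesssim\frac1{b_j}\sum_{i=0}^j2^{-6(j-i)}\,4^i\,a_i^P(x).$$

*Proof.* For $j=0$, the measure $\mu_0$ is unbiased and the left side is at most $F_P(x)(1-F_P(x))/b_0\le a_0^P(x)/b_0$.

Let $j\ge1$. Condition on everything before the resampling of round $j$, including the arms themselves. The conditional mean of $\mu_j$ is $\mu_{j-1}$, which gives the first claim. Let $M_-(c)$ and $M_+(c)$ be the weights in bin $c$ with $\theta_p\le x$ and $\theta_p>x$. The conditional variance of $F_j(x)$ is
$$\sum_c\frac{M_-(c)M_+(c)}{n(c)}\le\frac{4^j}{b_j}\sum_{p,p':\ \theta_p\le x<\theta_{p'}}w_pw_{p'}\frac{\mathbf 1\{c_p=c_{p'}\}}{\tilde M(c_p)}.\tag{3}$$

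We now average over the pulls of round $j$, keeping the particles fixed. For each particle $o$, put $\xi_o=2^j|y_o-\theta_o|$. Hoeffding's inequality gives $\mathbb P(\xi_o>t)\le2e^{-2t^2}$.

Fix a pair $(p,p')$ in (3). Let $i$ be the largest index in $\{0,\dots,j\}$ with $\theta_{p'}-\theta_p\le2^{-i}$, and let $u=2^{j-i}$. Let $G_i$ be the set of particles with means in $[x-2^{-i},x+2^{-i}]$, and let $V_i$ be its weight. Both $p$ and $p'$ lie in $G_i$. For $o\in G_i$ we have $|c_p-c_o|\le1+2u+\xi_p+\xi_o$. By the Cauchy–Schwarz inequality,
$$V_i^2\le\tilde M(c_p)\sum_{o\in G_i}w_o(1+|c_p-c_o|)^2\le\tilde M(c_p)\sum_{o\in G_i}w_o(2+2u+\xi_p+\xi_o)^2 .$$
Minkowski's inequality then gives $\|1/\tilde M(c_p)\|_{L^2}\lesssim u^2/V_i$.

If $u\ge4$, the maximality of $i$ gives $\theta_{p'}-\theta_p>2^{-i-1}$. In that case $c_p=c_{p'}$ forces $\xi_p+\xi_{p'}>u/2-1\ge u/4$, which has probability at most $4e^{-u^2/32}$. A second use of Cauchy–Schwarz shows, for every $u\ge1$, that
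$$\mathbb E\,\frac{\mathbf 1\{c_p=c_{p'}\}}{\tilde M(c_p)}\lesssim\frac{u^{-8}}{V_i}.$$

Over the pairs with a given index $i$, the sum of $w_pw_{p'}$ is at most
$$\mu_{j-1}([x-2^{-i},x])\ \mu_{j-1}((x,x+2^{-i}])\le V_i\,a_i^{\mu_{j-1}}(x).$$
So the average of (3) is $\lesssim 4^jb_j^{-1}\sum_{i\le j}2^{-8(j-i)}a_i^{\mu_{j-1}}(x)$. Finally, $a_i^\mu(x)$ is a minimum of two linear functions of $\mu$. Hence $\mathbb E\,a_i^{\mu_{j-1}}(x)\le a_i^P(x)$. ∎

Summing over the rounds bounds the error of any slowly varying schedule.

**Lemma 2.** If $b_{j+1}\ge b_j/4$ for all $j<J$, then the output of Algorithm 1 satisfies
$$\mathbb E\,W_1(\hat P,P)\lesssim2^{-J}+\sum_{j=0}^J\frac{A_j(P)}{\sqrt{b_j}}.$$

For a distribution with $k$ atoms, a single $A_j$ can be of order $\sqrt k$. The next lemma shows that the sum over all scales is of the same order, and is concentrated near $O(k)$ scales.

**Lemma 3.** Every $Q\in\mathcal P_\infty$ satisfies $A_j(Q)\le2^{j/2}$. If $Q\in\mathcal P_k$ with $k<\infty$, then
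$$|D(Q)|\le4k\qquad\text{and}\qquad\sum_{j\ge0}2^{d_j(Q)/2}A_j(Q)\le14\sqrt k .$$

The last lemma allows the scales of a coarse estimate to stand in for those of $P$.

**Lemma 4.** Let $P,Q\in\mathcal P_k$ with $k<\infty$, and let $j^-=\max\{j-1,0\}$. Then
$$A_j(P)\le2A_{j^-}(Q)+5k\sqrt{2^j\,W_1(P,Q)} .$$

### 4.3 Theoretical Results

**Theorem 1 (Correctness).** For every $k\in\mathbb N\cup\{\infty\}$, every $J\ge1$ and every reservoir with $P\in\mathcal P_k$, the output of ST satisfies $\mathbb E\,W_1(\hat P,P)\lesssim2^{-J}$.

**Theorem 2 (Sample Complexity).** Under the same conditions, the expected number of pulls of ST is $\lesssim H(k,2^{-J})$. Consequently, $n^*(k,\varepsilon)\lesssim H(k,\varepsilon)$ for all $\varepsilon\in(0,1)$.

**Theorem 3 (Lower Bound).** For every $k\in\mathbb N\cup\{\infty\}$ and $\varepsilon\le10^{-5}$, we have $n^*(k,\varepsilon)\gtrsim H(k,\varepsilon)$. This holds even when all arms are Bernoulli.

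**Remark:** To reach confidence $1-\delta$, run $O(\log(1/\delta))$ independent copies and select an output within $2\varepsilon$ of more than half of the outputs. With probability at least $1-\delta$ a majority of the copies are $\varepsilon$-accurate, and then the selected output has error at most $3\varepsilon$.

**Comparison with fixed allocations.** The plug-in estimator with $N\asymp t\asymp\varepsilon^{-2}$ uses $O(\varepsilon^{-4})$ pulls. The following proposition shows that no choice of estimator lets equal allocation match Theorem 2. It also shows that the rate $\varepsilon^{-2}$ for fixed $k\ge3$ requires adaptivity.

**Proposition 1.** Let $\varepsilon\le10^{-5}$. Consider a learner that achieves error $\varepsilon$ with probability $2/3$ on every Bernoulli reservoir with $P\in\mathcal P_k$.

1. If it pulls each of $N$ arms $t$ times, then $Nt\gtrsim r^{-1}\varepsilon^{-4+4/r}$ for every odd $r$ with $3\le r\le\min\{2k-1,1/(6\varepsilon)\}$. In particular, $Nt\gtrsim\varepsilon^{-4}/\log(1/\varepsilon)$ when $k\ge\log(1/\varepsilon)$.
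2. If $k\ge3$ and the numbers of pulls $t_1,\dots,t_N$ are deterministic, then $\sum_it_i\gtrsim\varepsilon^{-2}\log(1/\varepsilon)$.

## 5 Conclusion

We determined, up to absolute constants, how many pulls are needed to learn the distribution of arm means in Wasserstein distance. Successive thinning attains the optimal rate for every number of atoms, with no separation or smoothness assumption. We did not optimize the constants. The exact dependence on the confidence level remains open, as does the corresponding characterization for vector-valued means.

## Appendix A: Proof of the Error Bound

**Proof of Lemma 2.** The last step of Algorithm 1 gives
$$\mathbb E\,W_1(\hat P,\mu_J)\le\mathbb E\sum_pw_p|y_p-\theta_p|\le2^{-J}.$$
By Lemma 1, Jensen's inequality and the subadditivity of the square root,
$$\mathbb E\,W_1(\mu_J,P)\le\sum_{j=0}^J\int_0^1\mathbb E|F_j(x)-F_{j-1}(x)|\,dx\lesssim\sum_{j=0}^J\sum_{i=0}^j8^{-(j-i)}\frac{A_i(P)}{\sqrt{b_j}}.$$
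The hypothesis gives $b_j^{-1/2}\le2^{j-i}b_i^{-1/2}$. Summing over $j\ge i$ finishes the proof. ∎

**Proof of Lemma 3.** We have $\int_0^1a_j^Q(x)\,dx\le\int_0^1Q((x,x+2^{-j}])\,dx\le2^{-j}$. Cauchy–Schwarz then gives $A_j(Q)\le2^{j/2}$.

Now let $Q\in\mathcal P_k$, and let $g$ range over the at most $k-1$ gaps between consecutive atoms. Suppose that two atoms are at a distance in $(2^{-d-1},2^{-d}]$. This distance is a sum of gaps that are each at most $2^{-d}$, so $1\le\sum_{g\le2^{-d}}2^{d+1}g$. Summing over such $d$ gives
$$|D(Q)|\le1+\sum_gg\sum_{d:\,2^d\le1/g}2^{d+1}\le1+4(k-1)\le4k.$$

For the last claim, fix $\alpha\in(0,1)$. Let $Z_\alpha$ be the set of quantiles $\min\{z:F_Q(z)\ge s\alpha\}$ for $s=1,\dots,\lfloor1/\alpha\rfloor$. It consists of at most $\min\{k,1/\alpha\}$ atoms of $Q$. Every interval of mass greater than $\alpha$ meets $Z_\alpha$, because its quantile levels form a subinterval of $(0,1]$ longer than $\alpha$.

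If $a_j^Q(x)>\alpha$, then both $[x-2^{-j},x]$ and $(x,x+2^{-j}]$ meet $Z_\alpha$. Hence $x\in[z,z')$ for consecutive points of $Z_\alpha$ with $z'-z\le2^{1-j}$. For such a pair, put $d=\lfloor\log(1/(z'-z))\rfloor\in D(Q)$. Then $z'-z\le2^{-d}$, $j\le d+1$, and $d_j(Q)\le|j-d|$. Moreover,
$$\sum_{j\le d+1}2^{|j-d|/2}\,2^{j}\,2^{-d}\le7.$$
Summing over consecutive pairs, and writing $|\cdot|$ for Lebesgue measure, we obtain
$$\sum_{j\ge0}2^{d_j(Q)/2}\,2^j\,\big|\{x:a_j^Q(x)>\alpha\}\big|\le7\min\{k,1/\alpha\}.$$
Integrate over $(0,1)$ against $d\alpha/(2\sqrt\alpha)$. The left side becomes $\sum_j2^{d_j(Q)/2}A_j(Q)$, and the right side is at most $14\sqrt k$. ∎

**Proof of Lemma 4.** Let $r=2^{-j}$ and $\Delta=W_1(P,Q)$, and let $(\theta,\theta')$ be an optimal coupling of $P$ and $Q$. Fix $x\notin\operatorname{supp}Q$, and put $\rho(x)=\min\{r,\operatorname{dist}(x,\operatorname{supp}Q)\}$.

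By Markov's inequality, $|\theta-\theta'|<\rho(x)$ except with probability at most $\Delta/\rho(x)$. On this event $\theta$ and $\theta'$ lie on the same side of $x$, and $|\theta-x|\le r$ implies $|\theta'-x|\le\min\{2r,1\}$. Therefore
$$a_j^P(x)\le a_{j^-}^Q(x)+\Delta/\rho(x).$$

The function $a_j^P$ vanishes outside $E=\bigcup_{z\in\operatorname{supp}P}[z,z+r]$, which has length at most $kr$. Splitting according to whether $\rho(x)=r$,
$$\int_E\rho(x)^{-1/2}dx\le kr\cdot r^{-1/2}+2k\int_0^rs^{-1/2}ds=5k\sqrt r .$$
Take square roots in the pointwise bound, integrate over $E\cap[0,1]$, and multiply by $2^j$. ∎

## Appendix B: Proof of Theorem 1

Both schedules satisfy $b_{j+1}\ge b_j/2$, so Lemma 2 applies.

**Case $k\ge L$.** For the scales with $2^j\le\kappa$, schedule (1) and the bound $A_j(P)\le2^{j/2}$ give
$$\sum_{2^j\le\kappa}\frac{A_j(P)}{\sqrt{b_j}}\le2^{-J}\sum_{2^j\le\kappa}(2^j/\kappa)^{1/4}\lesssim2^{-J}.$$
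Scales with $\kappa<2^j\le2^J$ exist only if $\kappa=k<\infty$. They have $b_j=k4^J$, so by Lemma 3 they contribute at most $14\cdot2^{-J}$ in total.

**Case $k<L$.** Condition on $Q=Q_{s-1}$, and let $\Delta=W_1(P,Q)$. Apply Lemma 4. For its first term, bound $b_j$ below by the first term of (2). For its second term, use the second term of (2). This gives
$$\sum_{j=0}^s\frac{A_j(P)}{\sqrt{b_j}}\le\frac{2}{\sqrt k\,2^s}\sum_{j=0}^s2^{d_j(Q)/2}A_{j^-}(Q)+\frac{5\sqrt\Delta}{2^s}\sum_{j=0}^s2^{j/2+(s-j)/4}\lesssim2^{-s}+\sqrt{2^{-s}\Delta}.$$
The last step uses $d_j(Q)\le d_{j^-}(Q)+1$ and Lemma 3.

Since $P\in\mathcal P_k$, projecting the output onto $\mathcal P_k$ at most doubles its error. Put $e_s=2^s\,\mathbb E\,W_1(Q_s,P)$. By Lemma 2 and Jensen's inequality, there is an absolute constant $C\ge1$ with
$$e_s\le C(1+\sqrt{e_{s-1}}).$$
As $e_0\le1$, induction gives $e_s\le4C^2$ for all $s$. ∎

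## Appendix C: Proof of Theorem 2

**Lemma 5.** If $P\in\mathcal P_k$, the expected number of pulls of Algorithm 1 is $\lesssim\sum_{j=0}^Jb_j+\min\{k,2^J\}\,4^J$.

*Proof.* Let $n_j$ be the number of particles after round $j$, and let $S=\sum_{j=0}^J4^j\,\mathbb E\,n_j$. The expected number of pulls is at most $4S$.

Let $O_j$ be the number of occupied bins in round $j$. Since $\sum_{z\in\mathbb Z}(1+|z|)^{-2}<3$, we have
$$n_0\le b_0+1,\qquad n_j\le3b_j4^{-j}+O_j .$$
The bound $O_j\le2^j+1$ gives $S\lesssim\sum_jb_j+8^J$.

If $k<\infty$, at most $5k$ bins contain a point within $2^{1-j}$ of an atom. By Chebyshev's inequality, each particle has $|y_p-\theta_p|>2^{1-j}$ with conditional probability at most $1/16$. So $\mathbb E\,O_j\le5k+\mathbb E\,n_{j-1}/16$. It follows that $S\le3\sum_jb_j+7k4^J+S/4$, which gives the other bound. ∎

If $k\ge L$, then $H(k,2^{-J})=\kappa L4^J$. The budgets (1) sum to $O(\kappa L4^J)$, since those with $2^j\le\kappa$ form a geometric series and at most $L$ others remain.

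If $k<L$, then $\kappa=k$ and $H(k,2^{-J})=k^24^J$. By Lemma 3, the budgets (2) of stage $s$ sum to at most
$$k4^s\big(3|D(Q_{s-1})|+4k\big)\le16k^24^s.$$
Summing over the stages gives $O(k^24^J)$. In both cases Lemma 5 proves the first claim.

For the second claim, choose $2^{-J}\asymp\varepsilon$ so that the expected error in Theorem 1 is at most $\varepsilon/6$. Abort the run if it would exceed six times the bound on its expected number of pulls. By Markov's inequality, the total failure probability is at most $1/3$. Finally, changing $\varepsilon$ by a constant factor changes $H(k,\varepsilon)$ by at most a constant factor. ∎

## Appendix D: Proof of Theorem 3

The hard instances place $\ell$ light atoms at geometrically increasing distances from a heavy atom. The following lemma bounds the information that one arm can give about all $\ell$ light atoms together.

**Lemma 6.** Let $z\in[1/4,1/2]$, and let $h_j=4^j\eta\le1/8$ for $j=1,\dots,\ell$. Let $X_1,X_2,\dots$ be i.i.d. Bernoulli$(z)$, and let $\tau$ be a bounded stopping time. Let $\Lambda_j$ be the likelihood ratio of bias $z+h_j$ to bias $z$ on $X_1,\dots,X_\tau$. Then
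$$\sum_{j=1}^\ell\frac1{h_j^2}\,\mathbb E\,\frac{(\Lambda_j-1)^2}{1+\Lambda_j/\ell}\lesssim\ell\,\mathbb E\tau .$$

*Proof.* Let $Y_t=\sum_{i\le t}(X_i-z)$ and $Y^*=\max_{t\le\tau}|Y_t|$. Since $z(1-z)\ge3/16$, the likelihood ratio at time $t\le\tau$ satisfies
$$\Lambda_{j,t}=\prod_{i\le t}\Big(1+\frac{h_j(X_i-z)}{z(1-z)}\Big)\le\exp\big(16h_jY^*/3\big).$$
Let $E_j$ be the event that $\Lambda_{j,t}>2$ for some $t\le\tau$. On $E_j$ we have $1/h_j<8Y^*$. The $h_j$ are geometric, so $\sum_jh_j^{-2}\mathbf 1_{E_j}\le69(Y^*)^2$. Doob's inequality and Wald's identity give $\mathbb E(Y^*)^2\le4z(1-z)\,\mathbb E\tau\le\mathbb E\tau$. Hence
$$\sum_jh_j^{-2}\,\mathbb P(E_j)\le69\,\mathbb E\tau.\tag{4}$$

*On $E_j$.* Each factor of $\Lambda_{j,t}$ is at most $3/2$, so $\Lambda_{j,t}\le3$ when it first exceeds 2. Optional stopping gives $\mathbb E[\Lambda_j\mathbf 1_{E_j}]\le3\,\mathbb P(E_j)$. Also, $(\Lambda-1)^2/(1+\Lambda/\ell)\le1+\ell\Lambda$ for all $\Lambda\ge0$. So $E_j$ contributes at most $4\ell\,\mathbb P(E_j)$ to the $j$th expectation. By (4), these terms contribute $O(\ell\,\mathbb E\tau)$ to the sum.

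*Off $E_j$.* Here $\Lambda_j\le2$, so $(\Lambda_j-1)^2\le6(\sqrt{\Lambda_j}-1)^2$. The squared Hellinger distance is at most the KL divergence. With Wald's identity, this gives
$$\mathbb E(\sqrt{\Lambda_j}-1)^2\le\mathrm{KL}\big(\mathrm{Ber}(z)\,\|\,\mathrm{Ber}(z+h_j)\big)\,\mathbb E\tau\le\tfrac{16}3h_j^2\,\mathbb E\tau .$$
These terms contribute at most $32\ell\,\mathbb E\tau$ to the sum. ∎

For $k=1$, the theorem is the usual $\Omega(\varepsilon^{-2})$ bound for distinguishing the biases $1/2$ and $1/2+3\varepsilon$. Assume from now on that $k\ge2$.

**The instances.** Let $\eta=160\varepsilon$ and $B=1/(8\eta)$. Let $m,\ell\ge1$ be integers with
$$m(\ell+1)\le k,\qquad m4^\ell\le B.\tag{5}$$
For $s\in[m]$ and $j\in[\ell]$, put $z_s=\frac14+\frac{s-1}{4m}$ and $h_j=4^j\eta\le\frac1{8m}$.

For $v\in\{0,1\}^{m\times\ell}$, define $P_v\in\mathcal P_k$ as follows. Block $s$ has total mass $1/m$. Its light atom $z_s+h_j$ has mass $(1+v_{sj}4^{-j})/(4m\ell)$. Its heavy atom $z_s$ has the remaining mass, which is at least $1/(2m)$.

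**Separation.** Suppose that $v_{sj}\ne v'_{sj}$. On the interval $(z_s+h_j/4,\ z_s+h_j)$,
$$|F_{P_v}-F_{P_{v'}}|=\frac{\big|\sum_{i\ge j}(v_{si}-v'_{si})4^{-i}\big|}{4m\ell}\ge\frac23\cdot\frac{4^{-j}}{4m\ell}.$$
These intervals are disjoint. Writing $d_H$ for Hamming distance, we obtain
$$W_1(P_v,P_{v'})\ge\frac{\eta\,d_H(v,v')}{8m\ell}.$$
Given a learner that succeeds with $n$ pulls, let $\hat v$ minimize $W_1(\hat P,P_{\hat v})$. With probability at least $2/3$ we have $W_1(P_{\hat v},P_v)\le2\varepsilon$, and hence $d_H(\hat v,v)\le m\ell/10$. Thus, for every $v$,
$$\mathbb E_v\,d_H(\hat v,v)\le0.4\,m\ell.\tag{6}$$

**Information from one arm.** Fix a bounded stopping rule $\tau$ for a single arm. Let $q_\theta$ be the law of the stopped reward sequence under bias $\theta$, and let $p_v=\int q_\theta\,dP_v(\theta)$. Let $v^{sj}$ be $v$ with coordinate $(s,j)$ flipped. Then
$$p_v-p_{v^{sj}}=\pm\frac{\eta}{4m\ell h_j}\,(q_{z_s+h_j}-q_{z_s}),\qquad p_{v^{sj}}\ge\frac{q_{z_s}+q_{z_s+h_j}/\ell}{4m}.$$
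Bound the KL divergence by the $\chi^2$ divergence, and apply Lemma 6 in each block:
$$\sum_{s,j}\mathrm{KL}(p_v\|p_{v^{sj}})\le\frac{\eta^2}{4m\ell^2}\sum_{s,j}\frac1{h_j^2}\,\mathbb E_{z_s}\frac{(\Lambda_j-1)^2}{1+\Lambda_j/\ell}\lesssim\frac{\eta^2}{m\ell}\sum_s\mathbb E_{z_s}\tau\le\frac{2\eta^2}{\ell}\,\mathbb E_v\tau.\tag{7}$$
The last step holds because each $z_s$ has mass at least $1/(2m)$.

**Information from all arms.** Number the arms in the order of their first pull, and generate $n$ rewards for each of $n$ arms in advance. Let $R_a$ be the string of rewards that the learner reads from arm $a$, and let $\tau_a$ be its length.

For any string $R$, let $p_v(R)$ be the probability that the rewards of a random arm begin with $R$. Let $\Pi_v$ be the law of the learner's random seed together with its transcript. Given the seed, a feasible transcript has probability $\prod_ap_v(R_a)$. Therefore
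$$\mathrm{KL}(\Pi_v\|\Pi_{v^{sj}})=\sum_a\mathbb E_v\ln\frac{p_v(R_a)}{p_{v^{sj}}(R_a)}.$$

Fix $a$, and condition on the seed and on all the rewards generated for the other arms. These are independent of arm $a$. Whether the learner ever requests reward $t+1$ of arm $a$ now depends only on the first $t$ rewards of that arm. So $\tau_a$ is a bounded stopping time, and (7) applies conditionally. Since $\sum_a\tau_a\le n$,
$$\sum_{s,j}\mathrm{KL}(\Pi_v\|\Pi_{v^{sj}})\lesssim n\eta^2/\ell.\tag{8}$$

**Combining the bounds.** Assouad's lemma (see Tsybakov 2009) states that, for uniform $v$,
$$\mathbb E\,d_H(\hat v,v)\ge\frac12\sum_{s,j}\big(1-\mathbb E\,\mathrm{TV}(\Pi_v,\Pi_{v^{sj}})\big).$$
By (6), the average of these total variation distances is at least $1/5$. By the inequalities of Pinsker and Jensen, the average KL divergence is at least $2/25$. Comparing with (8) yields $n\gtrsim m\ell^2/\varepsilon^2$.

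It remains to choose the parameters. Since $\varepsilon\le10^{-5}$, we have $B\ge78$. Set
$$K=\min\{k,\lfloor B/4\rfloor\},\qquad\ell=\min\{K-1,\lfloor\log_4(B/K)\rfloor\},\qquad m=\lfloor K/(\ell+1)\rfloor .$$
Then $K\ge2$ and $\ell,m\ge1$, condition (5) holds, and $m\ell^2\ge K\ell/4$. With $\kappa=\min\{k,1/\varepsilon\}$, we have $K\asymp\kappa$ and $\ell\gtrsim\min\{\kappa,\log(2/(\kappa\varepsilon))\}$. Hence $n\gtrsim H(k,\varepsilon)$. ∎

## Appendix E: Proof of Proposition 1

If $W_1(P,Q)>2\varepsilon$, a successful learner distinguishes $P$ from $Q$. The two laws of its data must then be at total variation distance at least $1/3$. Let $q_\theta$ be the law of $t$ independent Bernoulli$(\theta)$ rewards. We use the identity
$$\sum_{R\in\{0,1\}^t}\frac{q_{\theta+a}(R)\,q_{\theta+b}(R)}{q_\theta(R)}=\Big(1+\frac{ab}{\theta(1-\theta)}\Big)^t.\tag{9}$$

**Part 1.** Consider the two distributions on $\{0,1\}$ that give mass $1/2$ and $1/2+3\varepsilon$ to the point 1. Distinguishing them requires $N\gtrsim\varepsilon^{-2}$.

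Next let $h=3\varepsilon$, and give the point $1/4+ih$ the mass $2^{1-r}\binom ri$ for $0\le i\le r$. The even indices define a distribution $P\in\mathcal P_k$, and the odd indices define $Q\in\mathcal P_k$. Their supports are at distance $h$, so $W_1(P,Q)\ge h$.

Differentiate (9) $r$ times in each of $a$ and $b$ at zero. By Cauchy–Schwarz, for $\theta\in[1/4,3/4]$,
$$\|\partial_\theta^rq_\theta\|_1^2\le(r!)^2\binom tr(16/3)^r\le(16rt/3)^r .$$
Up to sign, the difference between the two one-arm laws is $2^{1-r}$ times an $r$th finite difference of $q_\theta$ with step $h$. Their total variation distance is therefore at most
$$2^{-r}h^r(16rt/3)^{r/2}=(12rt\varepsilon^2)^{r/2}.$$
So $3N(12rt\varepsilon^2)^{r/2}\ge1$, and
$$Nt\gtrsim r^{-1}\varepsilon^{-2}N^{1-2/r}\gtrsim r^{-1}\varepsilon^{-4+4/r}.$$
For the last statement, take $r$ to be the smallest odd integer that is at least $\log(1/\varepsilon)$.

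**Part 2.** Let $h\in[12\varepsilon,1/4]$ be a power of two. Let $P$ be uniform on $\{\frac12-h,\frac12,\frac12+h\}$. Obtain $Q$ by moving mass $\gamma=2\varepsilon/h$ from the center to each side. Then $W_1(P,Q)=4\varepsilon$.

For an arm pulled $t$ times, write $q_-,q_0,q_+$ for the laws under the three biases, and $p$ for their average. The $\chi^2$ divergence of the one-arm law under $Q$ from that under $P$ is
$$\gamma^2\sum_R\frac{(q_--2q_0+q_+)^2}{p}.$$
This is at most $36\gamma^2$, because $|q_--2q_0+q_+|\le6p$. By (9) and $p\ge q_0/3$, it is also at most $12\gamma^2(\cosh(4h^2t)-1)$. So the KL divergence is
$$\lesssim\varepsilon^2t\,\min\{h^2t,\ 1/(h^2t)\},$$
and its sum over all $h$ is $O(\varepsilon^2t)$.

By Pinsker's inequality, each of the $\Omega(\log(1/\varepsilon))$ values of $h$ requires a total divergence of at least $2/9$ over the $N$ arms. Hence $\varepsilon^2\sum_it_i\gtrsim\log(1/\varepsilon)$. ∎
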